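\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Osc}{\operatorname{Osc}}
\newcommand{\dd}{\mathsf d}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}

\begin{document}

\title[A finite size criterion]{A finite size criterion for logarithmic Sobolev inequalities at the diffusive scale.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a continuous spin system on $\Z^d$ with a smooth finite range Hamiltonian whose mixed second derivatives are bounded. Let $S_n$ be the infimum of the log-Sobolev constants of the boxes of side at most $n$ (in units of the range), over all boundary conditions. We prove that $\sqrt{S_n}-\sqrt{S_\infty}\leq 7d\sqrt J/n$, where $J$ bounds the coupling. Hence either a uniform log-Sobolev inequality holds or $S_n=O(n^{-2})$, and this order is optimal. No convexity or sign condition is needed. For the spectral gap the same estimate follows from the integrated $\Gamma_2$ criterion with weights. For the entropy we replace this criterion by a localization inequality in Wasserstein space. That inequality also shows that a log-Sobolev inequality for one such measure implies the checkerboard estimate for parallel layers, with the optimal exponent, which is that of the free field.
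\end{abstract}

\maketitle

\section{Introduction, setting and main results.}\label{secintro}

The integrated $\Gamma_2$ criterion says that the spectral gap of a symmetric diffusion operator $A$ is the best $\rho$ in
\begin{equation}\label{eqG2}
\mu((Af)^2)\geq \rho\,\mu(|\nabla f|^2)\,.
\end{equation}
Following B. Helffer, M. Ledoux \cite{ledspin} used it to bound from below the spectral gap of a Gibbs measure by the gap of its one site conditional laws, minus the size of the interaction. This argument is the starting point of the applications given by P. Cattiaux and A. Guillin in \cite[Section 4]{CG}. Log-Sobolev counterparts are due to F. Otto and M. Reznikoff \cite{OR} and to K. Marton \cite{Mar}.

One site criteria require a weak interaction. Beyond this regime one would like to replace sites by boxes, and two questions arise. How large must the constant of the boxes of side $n$ be, in order to force an inequality which is uniform in the volume? And how close is it to the uniform constant? The massless free field has no uniform inequality, while its boxes have constants of order $n^{-2}$. We show that, for finite range interactions with bounded mixed derivatives, $n^{-2}$ is the true threshold, and that the square roots of the constants converge at rate $1/n$.

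\subsection{Setting.}\label{subsecframe}

Let $M$ be a connected complete Riemannian manifold of positive dimension, without boundary, for instance $\mathbb R^q$, a sphere or a compact connected Lie group. Let $\Lambda$ be a finite nonempty set. We give $M^\Lambda$ the product metric, and $\dd$ denotes Riemannian distances. A \emph{spin system} is a probability measure
$$\mu(dx)=Z^{-1}e^{-V(x)}\,dx \quad\textrm{on } M^\Lambda ,$$
where $V$ is $C^\infty$ and, for all $i\neq j$,
$$\kappa_{ij}:=\sup_x\|\nabla_i\nabla_jV(x)\|_{op}<+\infty\,.$$
We put $\kappa_{ii}=0$. Nothing is assumed about $\nabla_i\nabla_iV$.

We write $H(\nu|\mu)$ for the relative entropy and $W_2$ for the quadratic Wasserstein distance, both possibly infinite. Let $\mathcal A$ be the set of smooth functions which are bounded above and below by positive constants, and put $I(f)=\mu(|\nabla f|^2/f)$. The constants $LS(\mu)$ and $SG(\mu)$ are the largest $\rho\geq0$ such that, respectively,
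$$2\rho\,\Ent_\mu(f)\leq I(f)\,,\qquad \rho\,\Var_\mu(f)\leq\mu(|\nabla f|^2)\,,$$
for all $f\in\mathcal A$. Since $M$ is complete, these are the usual constants. Both equal $1$ for the standard Gaussian measure.

For $B\subseteq\Lambda$, let $\eta_B^x$ be the conditional law of the spins in $B$, the others being frozen at $x$. It is defined when $e^{-V}$ is integrable in the variables of $B$, hence for almost all $x$. It is again a spin system, and its coefficients $\kappa_{ij}$ are at most those of $\mu$. We put
$$LS(B)=\inf_x LS(\eta_B^x)\,,\qquad SG(B)=\inf_x SG(\eta_B^x)\,,$$
with the value $+\infty$ if $B$ is empty.

\begin{definition}\label{deflayer}
Let $m\geq1$ be an integer and $K>0$. An \emph{$(m,K)$-layering} is a map $\phi:\Lambda\to\{0,\dots,m\}$ such that
\begin{enumerate}
\item[(L1)] $\kappa_{ij}=0$ whenever $|\phi(i)-\phi(j)|\geq2$,
\item[(L2)] $\sum_{j:\,\phi(j)\neq\phi(i)}\kappa_{ij}\leq 2K$ for all $i$.
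\end{enumerate}
The layers $\Lambda_k=\phi^{-1}(k)$ may be empty. For a probability measure $\nu$ on $M^\Lambda$ we denote by $\nu_k$ its marginal on $\Lambda_k$, and by $\nu_{k,k+1}$ its marginal on $\Lambda_k\cup\Lambda_{k+1}$.
\end{definition}

The model to keep in mind has $M=\mathbb R$, $\Lambda\subset\Z^d$, smooth self-potentials $h_i$ and
\begin{equation}\label{eqmodel}
V(x)=\sum_i h_i(x_i)+\frac J2\sum_{\{i,j\}:\,i\sim j}(x_i-x_j)^2\,.
\end{equation}
Parallel coordinate hyperplanes then form a layering with $K=J$.

\subsection{The main results.}\label{subsecmain}

A box is a product of $d$ finite intervals of $\Z$, and its sides are their cardinalities.

\begin{theorem}\label{thmlattice}
Let $\mu$ be a spin system on $\Lambda\subset\Z^d$. Assume that, for some integer $R\geq1$ and some $J>0$,
$$\kappa_{ij}=0\ \textrm{ if }|i-j|_\infty>R\,,\qquad \sum_{j:\,j_a\neq i_a}\kappa_{ij}\leq 2J\ \textrm{ for all } i\in\Lambda,\ 1\leq a\leq d\,.$$
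Let $S_n$ be the infimum of $LS(\Lambda\cap Q)$ over the boxes $Q$ with all sides at most $nR$, and let $S_\infty=\inf_nS_n$. Then for all $n\geq1$,
\begin{equation}\label{eqlattice}
\sqrt{LS(\mu)}\;\geq\;\sqrt{S_\infty}\;\geq\;\sqrt{S_n}-\frac{d\sqrt{48J}}{n+2}\,.
\end{equation}
The same statement holds with $SG$ in place of $LS$.
\end{theorem}

The error term does not depend on $\Lambda$. For an interaction on the whole of $\Z^d$ satisfying the same two bounds, we may therefore take the infimum over all volumes and boundary conditions. We obtain $0\leq\sqrt{S_n}-\sqrt{S_\infty}\leq7d\sqrt J/n$, and the alternative
\begin{equation}\label{eqalternative}
S_\infty>0\qquad\textrm{or}\qquad S_n\leq\frac{48\,d^2J}{(n+2)^2}\quad\textrm{for every } n\,.
\end{equation}
For \eqref{eqmodel} with $h_i=0$ one has $S_n=2dJ(1-\cos\frac{\pi}{n+1})\sim\pi^2dJ/n^2$ and $S_\infty=0$. So the powers of $n$ in \eqref{eqlattice} and \eqref{eqalternative} are optimal. We do not claim that the factor $48d^2$ is.
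\medskip

Finite size criteria have a long history. For compact spins, uniform log-Sobolev inequalities are equivalent to mixing conditions of Dobrushin--Shlosman type, which can be checked in a finite volume \cite{SZ,MO,Cesi}. For unbounded spins see \cite{BH,ledspin,Yos,Menz,HM}, where the self-potentials are subject to conditions of convexity at infinity. These works go through the decay of correlations. They yield some positive uniform constant, and not the value of the constant up to a vanishing error.

Direct comparisons of constants are known for the spectral gap of frustration free quantum systems, whose Hamiltonians are sums of projections. S. Knabe \cite{Knabe} obtained a threshold of order $1/n$ for chains. D. Gosset and E. Mozgunov \cite{GM} lowered it to $6/(n(n+1))$ by means of parabolic weights, and \cite{Anshu,LX} reach the order $n^{-2}$ in any dimension. These are Hilbert space arguments. To our knowledge neither the threshold $n^{-2}$ nor the comparison \eqref{eqlattice} was known for the log-Sobolev constant.
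\medskip

Theorem \ref{thmlattice} comes from a statement in which the lattice plays no role. For $\rho\geq0$ define
\begin{equation}\label{eqPhi}
\Phi_m(\rho)=\min\left\{\frac1m\sum_{r=0}^m\big(\rho\,b_r^2+K(b_{r+1}-b_r)^2\big)\ ;\ b_0=b_{m+1}=0\,,\ \sum_{r=1}^m b_r=m\right\}.
\end{equation}

\begin{theorem}\label{thmlayer}
Let $\mu$ be a spin system with an $(m,K)$-layering, and let $S>0$. Assume that $LS(\Lambda\setminus\Lambda_k)\geq S$ for $k=0,\dots,m$. Then $\Phi_m(LS(\mu))\geq S$. In particular
$$LS(\mu)\geq\frac56\left(S-\frac{12K}{(m+1)(m+2)}\right)\qquad\textrm{and}\qquad \sqrt{LS(\mu)}\geq\sqrt S-\frac{\sqrt{12K}}{m+1}\,.$$
The same statement holds with $SG$ in place of $LS$.
\end{theorem}

Notice that $\Phi_1(\rho)=\rho+2K$. For \eqref{eqmodel}, taking the even and the odd sites as layers gives $LS(\mu)\geq S_1-2dJ$, which is the familiar bound of \cite{OR}.
\medskip

In section \ref{secgap} we prove the spectral gap case by inserting weights in \eqref{eqG2}. This proof does not carry over to the entropy. Indeed the entropic version of \eqref{eqG2} is sufficient for the log-Sobolev inequality but, by an example of Helffer, it is not necessary (see \cite{ledspin} and \cite[Chapter 5]{Ane}). Our substitute is the following result, proved in section \ref{secloc}. It assumes no functional inequality.

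\begin{theorem}\label{thmloc}
Let $\mu$ be a spin system with an $(m,K)$-layering. For all probability measures $\nu,\nu^1,\dots,\nu^m$ on $M^\Lambda$, with $\nu^0=\nu^{m+1}=\nu$,
\begin{equation}\label{eqloc}
\sum_{k=0}^mH(\nu_k|\mu_k)\;\leq\;\sum_{r=0}^mH(\nu^r|\mu)+\frac K2\sum_{r=0}^mW_2^2(\nu^r,\nu^{r+1})\,.
\end{equation}
\end{theorem}

This is a nonlinear analogue of the IMS localization formula for Schr\"odinger operators \cite{Simon}. The product of a function by a slowly varying cutoff is replaced by a measure which runs slowly through $\nu^0,\nu^1,\dots$ as one crosses the layers. In section \ref{secls} we choose the $\nu^r$ along the heat flow. This gives Theorem \ref{thmlayer}, and also the next result, which involves no boundary conditions.

\begin{theorem}\label{thmcheck}
Let $\mu$ be a spin system with an $(m,K)$-layering and $LS(\mu)\geq\rho>0$. Put
$$p=\sqrt{1+4K/\rho}\,.$$
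Then for every probability measure $\nu$, and all measurable $f_k\geq0$ depending only on the spins in $\Lambda_k$,
\begin{equation}\label{eqcheck}
\sum_{k=0}^mH(\nu_k|\mu_k)\leq p\,H(\nu|\mu)\,,\qquad \mu\Big(\prod_{k=0}^mf_k\Big)\leq\prod_{k=0}^m\|f_k\|_{\mathbb L^p(\mu)}\,.
\end{equation}
For given $K$ and $\rho$, no smaller $p$ is valid for all such systems and all $m$.
\end{theorem}

For the free field, estimates like the second one are the checkerboard estimates of F. Guerra, L. Rosen and B. Simon \cite{GRS}. See \cite{KLS} for stationary Gaussian processes. Theorem \ref{thmcheck} says that the Gaussian exponent survives the addition of arbitrary self-potentials, once the squared mass is replaced by the log-Sobolev constant.

Section \ref{secappli} contains the proof of Theorem \ref{thmlattice} and two consequences of Theorem \ref{thmcheck}. The first one is a decay of correlations in entropy, on any graph, with correlation length at most $p$ and no dependence on the size of the sets. The second one is E. Nelson's hypercontractive bound \cite{Nel}, between dual exponents, for the transfer operator of a stationary reversible limit of such systems.

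\section{The spectral gap: integrated $\Gamma_2$ with weights.}\label{secgap}

We first collect what is needed about $\Phi_m$. It is non-decreasing, and it is right-continuous because it is also an infimum of continuous functions.

\begin{lemma}\label{lemPhi}
\begin{enumerate}
\item For $\rho>0$ there are $a_0,\dots,a_{m+1}\in(0,1]$ with $a_0=a_{m+1}=1$ and
\begin{equation}\label{eqprofile}
\sum_{r=0}^m\Big(a_r^2+\frac K\rho(a_{r+1}-a_r)^2\Big)=m+1-\frac{m\rho}{\Phi_m(\rho)}\leq\sqrt{1+4K/\rho}\,.
\end{equation}
\item For $\rho\geq0$,
$$\Phi_m(\rho)\leq\frac65\,\rho+\frac{12K}{(m+1)(m+2)}\qquad\textrm{and}\qquad\sqrt{\Phi_m(\rho)}\leq\sqrt\rho+\frac{\sqrt{12K}}{m+1}\,.$$
\end{enumerate}
\end{lemma}

\begin{proof}
Put $L=m+1$.

(1) Define $\omega>0$ by $2K(\cosh\omega-1)=\rho$, and let
$$a_r=\frac{\cosh(\omega(r-L/2))}{\cosh(\omega L/2)}\,,\qquad b_r=1-a_r\,,\qquad\Sigma=\sum_{r=1}^mb_r>0\,.$$
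For $1\leq r\leq m$ we have $\rho b_r-K(b_{r+1}+b_{r-1}-2b_r)=\rho$. This is the Lagrange condition for the convex problem \eqref{eqPhi}, whose minimizer is thus $mb/\Sigma$. Multiplying by $b_r$ and summing gives
$$\sum_{r=0}^m\big(\rho b_r^2+K(b_{r+1}-b_r)^2\big)=\rho\Sigma\,.$$
Hence $\Phi_m(\rho)=m\rho/\Sigma$, and the left hand side of \eqref{eqprofile} equals $L-2\Sigma+\Sigma$. Finally
$$L-\Sigma=\sum_{r=0}^ma_r=\coth(\omega/2)\tanh(\omega L/2)\leq\coth(\omega/2)=\sqrt{1+4K/\rho}\,.$$

(2) For $b_r=r(L-r)$ one has
$$\sum_r b_r=\frac{L(L^2-1)}6\,,\qquad\sum_r b_r^2=\frac{L(L^4-1)}{30}\,,\qquad\sum_r(b_{r+1}-b_r)^2=2\sum_r b_r\,.$$
After normalization this gives
$$\Phi_m(\rho)\leq\frac65\,\frac{L^2+1}{L(L+1)}\,\rho+\frac{12K}{L(L+1)}\,,$$
and the first bound follows. Put $\varepsilon=\sqrt{12K}/L$. If $\sqrt\rho\leq10\varepsilon$, then $\frac65\rho+\varepsilon^2\leq(\sqrt\rho+\varepsilon)^2$, which is the second bound. Otherwise
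$$y:=\frac2m\sqrt{\frac K\rho}\leq\frac65\,\frac{\varepsilon}{\sqrt\rho}\leq\frac3{25}\,.$$
By (1), $\Sigma\geq L-\sqrt{1+4K/\rho}\geq m(1-y)$. So $\Phi_m(\rho)\leq\rho/(1-y)\leq\rho+2\varepsilon\sqrt\rho$.
\end{proof}

It thus suffices to prove the first assertion of Theorem \ref{thmlayer}. For the spectral gap we combine the computation of \cite{ledspin} with the averaging of weights over translations used in \cite{GM}.

\begin{proof}[Proof of Theorem \ref{thmlayer} for $SG$]
Let $A_i=\Delta_i-\nabla_iV\cdot\nabla_i$ and $A=\sum_iA_i$. Take a non-constant $f\in C_0^\infty(M^\Lambda)$, and put $e_i=\mu(|\nabla_if|^2)$ and $e=\sum_ie_i$. For $i\neq j$, two integrations by parts give
\begin{equation}\label{eqcross}
\mu(A_if\,A_jf)=\mu\big(\|\nabla_i\nabla_jf\|_{HS}^2+\nabla_i\nabla_jV(\nabla_if,\nabla_jf)\big)\geq-\kappa_{ij}\,\frac{e_i+e_j}2\,.
\end{equation}
Let $b$ be admissible in \eqref{eqPhi}, and extend it to $\Z$ with period $m+1$. Put
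$$B_0=\sum_{r=0}^mb_r^2\,,\qquad B_1=\sum_{r=0}^m(b_{r+1}-b_r)^2\,,\qquad g_k=\sum_ib_{\phi(i)-k}\,A_if\,.$$
Then $\sum_{k=0}^mb_{\phi(i)-k}\,b_{\phi(j)-k}=B_0-\frac12D_{ij}$, where $D_{ij}=\sum_{k=0}^m(b_{\phi(i)-k}-b_{\phi(j)-k})^2\geq0$. Moreover $D_{ij}=0$ if $\phi(i)=\phi(j)$, and $D_{ij}=B_1$ if $|\phi(i)-\phi(j)|=1$. By \eqref{eqcross}, (L1) and (L2),
$$\sum_{k=0}^m\mu(g_k^2)\leq B_0\,\mu((Af)^2)+KB_1\,e\,.$$

Since $b_0=0$, the function $g_k$ has zero conditional mean given the spins in $\Lambda_k$. The conditional Poincar\'e inequality therefore yields
$$-\mu(fg_k)\leq\mu(g_k^2)^{1/2}\Big(\frac1S\sum_{i\notin\Lambda_k}e_i\Big)^{1/2}.$$
The left hand sides add up to $me$. By the Cauchy--Schwarz inequality, $(me)^2\leq\frac{me}S\sum_k\mu(g_k^2)$, so that
$$S\leq\frac1m\left(B_0\,\frac{\mu((Af)^2)}{\mu(|\nabla f|^2)}+KB_1\right).$$
By the integrated $\Gamma_2$ criterion (\cite[Proposition 4.8.3]{BGL}, see also \cite[Theorem 1.3]{CG}), the infimum of the ratio over $f$ is $SG(\mu)$. It remains to minimize over $b$.
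\end{proof}

\section{A localization inequality for the entropy.}\label{secloc}

\subsection{Exchanging two spins.}

In \eqref{eqcross} we dropped the square of a mixed derivative of $f$. The next lemma plays the same role for the Shannon entropy $h$. Making variables conditionally independent while keeping some of their marginals is a known device in information theory, see \cite{ZY}.

\begin{lemma}\label{lemshannon}
Given four random variables $(a,b,a',b')$ with finitely many values, one can change their joint law, without changing the laws of the pairs $(a,b)$, $(a',b')$, $(a,a')$ and $(b,b')$, so that
$$h(a,b')+h(a',b)\geq h(a,b)+h(a',b')\,.$$
\end{lemma}

\begin{proof}
Among the laws with these four marginals, choose one of maximal entropy $h_*$. Each of the four pairs is contained in one of the triples $(a,a',b)$ and $(b',a',b)$. Hence $a$ and $b'$ are independent given $(a',b)$. Otherwise we could make them so, keeping the laws of both triples, and the entropy would increase strictly. In the same way $a'$ and $b$ are independent given $(a,b')$. These two facts read
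$$h(a',b)=h(a,b,a')+h(b,a',b')-h_*\,,\qquad h(a,b')=h(a,b,b')+h(a,a',b')-h_*\,.$$
Add them and use the submodularity of the entropy:
$$h(a,b,a')+h(a,b,b')\geq h_*+h(a,b)\,,\qquad h(b,a',b')+h(a,a',b')\geq h_*+h(a',b')\,.$$
This gives the result.
\end{proof}

\begin{lemma}\label{lemexchange}
Let $E,F$ be Polish spaces and let $\lambda(dx,dy)=e^{-c(x,y)}\alpha(dx)\beta(dy)$ be a probability measure on $E\times F$, with $\alpha,\beta$ $\sigma$-finite and $c$ real valued and measurable. Assume that
\begin{equation}\label{eqfour}
c(x,y')+c(x',y)-c(x,y)-c(x',y')\leq u(x,x')+v(y,y')
\end{equation}
for some continuous $u,v\geq0$. Let $(X,Y)$ and $(X',Y')$ be defined on the same probability space, with laws $\sigma$ and $\sigma'$. Then there exist a coupling $\tau$ of the laws of $X$ and $Y'$, and a coupling $\tau'$ of the laws of $X'$ and $Y$, such that
\begin{equation}\label{eqexchange}
H(\tau|\lambda)+H(\tau'|\lambda)\leq H(\sigma|\lambda)+H(\sigma'|\lambda)+\E\,u(X,X')+\E\,v(Y,Y')\,.
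\end{equation}
\end{lemma}

\begin{proof}
We may assume that the right hand side is finite.

Suppose first that $X,X'$ take their values in a compact set $E_0$, and $Y,Y'$ in a compact set $F_0$. Partition $E_0$ and $F_0$ into finitely many nonempty Borel cells $C_s$ and $D_t$ of diameter at most $\varepsilon$. Put
$$\lambda_{st}=\lambda(C_s\times D_t)\,,\qquad u_{ss'}=\sup_{C_s\times C_{s'}}u\,,\qquad v_{tt'}=\sup_{D_t\times D_{t'}}v\,.$$
Integrating the exponential of \eqref{eqfour} over four cells gives
\begin{equation}\label{eqcells}
\lambda_{st}\,\lambda_{s't'}\leq e^{u_{ss'}+v_{tt'}}\,\lambda_{st'}\,\lambda_{s't}\,.
\end{equation}
Let $(a,b,a',b')$ be the labels of the cells of $(X,Y,X',Y')$, with their joint law modified by Lemma \ref{lemshannon}. Since $\sigma,\sigma'\ll\lambda$, we have $\lambda_{ab}\lambda_{a'b'}>0$ almost surely. By \eqref{eqcells}, $\lambda_{ab'}\lambda_{a'b}>0$ almost surely as well. So we may define
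$$\tau_\varepsilon=\E\big[\lambda(\,\cdot\,|\,C_a\times D_{b'})\big]\,,\qquad\tau'_\varepsilon=\E\big[\lambda(\,\cdot\,|\,C_{a'}\times D_b)\big]\,.$$
By Lemma \ref{lemshannon} and \eqref{eqcells}, and then by Jensen's inequality on each product of cells,
\begin{align*}
H(\tau_\varepsilon|\lambda)+H(\tau'_\varepsilon|\lambda)&=-h(a,b')-h(a',b)-\E\ln(\lambda_{ab'}\lambda_{a'b})\\
&\leq-h(a,b)-h(a',b')-\E\ln(\lambda_{ab}\lambda_{a'b'})+\E\,u_{aa'}+\E\,v_{bb'}\\
&\leq H(\sigma|\lambda)+H(\sigma'|\lambda)+\E\,u_{aa'}+\E\,v_{bb'}\,.
\end{align*}
Let $\varepsilon\to0$. The laws of $(a,a')$ and $(b,b')$ were not modified, so by uniform continuity the last two terms tend to $\E\,u(X,X')$ and $\E\,v(Y,Y')$. The marginals of $\tau_\varepsilon$ give each cell the same mass as the laws of $X$ and $Y'$, so they converge weakly to these laws. The same holds for $\tau'_\varepsilon$ with $X'$ and $Y$. By lower semicontinuity of the entropy, any weak limit point $(\tau,\tau')$ satisfies \eqref{eqexchange}.

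In general, choose increasing events $\Omega_n$, with $1/2\leq\mathbb P(\Omega_n)\to1$, on which the four variables stay in compact sets. Apply the first part conditionally on $\Omega_n$. The density with respect to $\lambda$ of the conditional law of $(X,Y)$ is at most $2\,d\sigma/d\lambda$, and it converges almost everywhere to $d\sigma/d\lambda$. Its entropy thus tends to $H(\sigma|\lambda)$ by dominated convergence. The three other terms on the right of \eqref{eqexchange} converge likewise. The resulting couplings are tight because their marginals converge, and lower semicontinuity concludes again.
\end{proof}

\begin{remark}
Let $\sigma'$ be the image of $\sigma$ by a smooth Brenier map on a product of two Euclidean spaces, and apply this map to one of the two variables only. Then the analogue of Lemma \ref{lemshannon} reduces to Fischer's inequality for the determinant of a positive block matrix. Transporting only some of the coordinates, along triangular maps, is the method of \cite{ALZ} for the Gibbs sampler of a log-concave measure. \hfill$\diamondsuit$
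\end{remark}

\subsection{Gluing the layers.}

Let $B,C\subset\Lambda$ be disjoint, and freeze the other spins. Join $x_i$ to $x'_i$ by a minimizing geodesic, with parameter $s\in[0,1]$ if $i\in B$ and $t\in[0,1]$ if $i\in C$. Integrating $\partial_s\partial_tV$ gives
\begin{multline}\label{eqmixed}
\big|V(x_B,x'_C)+V(x'_B,x_C)-V(x_B,x_C)-V(x'_B,x'_C)\big|\\
\leq\sum_{i\in B,\,j\in C}\kappa_{ij}\,\dd(x_i,x'_i)\,\dd(x_j,x'_j)\,.
\end{multline}

Fix a layering and write $\xi_k=x_{\Lambda_k}$. Let $x^{[k]}$ be equal to $x$ on the layers $0,\dots,k$ and to a fixed configuration elsewhere. By (L1) and \eqref{eqmixed}, the difference $V(x^{[k+1]})-V(x^{[k]})$ only depends on $(\xi_k,\xi_{k+1})$. Hence
$$V(x)=\sum_{k=0}^{m-1}V_k(\xi_k,\xi_{k+1})\,,$$
and $(\xi_0,\dots,\xi_m)$ is a Markov chain under $\mu$. This has two consequences.

First, $\mu_{k,k+1}$ has the form required in Lemma \ref{lemexchange}, with $c=V_k$. By \eqref{eqmixed}, condition \eqref{eqfour} holds with
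$$u_k=\frac12\sum_{i\in\Lambda_k,\,j\in\Lambda_{k+1}}\kappa_{ij}\,\dd^2(x_i,x'_i)\,,\qquad v_k=\frac12\sum_{i\in\Lambda_k,\,j\in\Lambda_{k+1}}\kappa_{ij}\,\dd^2(x_j,x'_j)\,.$$
By (L2),
\begin{equation}\label{eqsumcost}
\sum_{k=0}^{m-1}(u_k+v_k)\leq K\,\dd^2(x,x')\,.
\end{equation}

Second, if $\sigma$ is a probability measure on $M^\Lambda$ with all $H(\sigma_k|\mu_k)$ finite, then
\begin{equation}\label{eqmarkov}
H(\sigma|\mu)\geq\sum_{k=0}^{m-1}H(\sigma_{k,k+1}|\mu_{k,k+1})-\sum_{k=1}^{m-1}H(\sigma_k|\mu_k)\,,
\end{equation}
with equality if the layers form a Markov chain under $\sigma$. Indeed, the chain rule reads
$$H(\sigma|\mu)=H(\sigma_0|\mu_0)+\sum_{k=0}^{m-1}\int H\big(\sigma(d\xi_{k+1}|\xi_0,\dots,\xi_k)\,\big|\,\mu(d\xi_{k+1}|\xi_k)\big)\,d\sigma\,.$$
By convexity the $k$-th integral is at least $H(\sigma_{k,k+1}|\mu_{k,k+1})-H(\sigma_k|\mu_k)$, with equality in the Markov case.

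\begin{proof}[Proof of Theorem \ref{thmloc}]
We may assume that the right hand side of \eqref{eqloc} is finite. Upper indices are read modulo $m+1$. To shorten the formulas, $H(\cdot)$ denotes the entropy relative to $\mu$ or to its relevant marginal.

For each $r$ take an optimal coupling of $\nu^r$ and $\nu^{r+1}$. For each $k<m$, apply Lemma \ref{lemexchange} to its restriction to the layers $k$ and $k+1$. We obtain
$$\tau_k^{r,+}\ \textrm{ with marginals }(\nu^r_k,\nu^{r+1}_{k+1})\,,\qquad\tau_k^{r,-}\ \textrm{ with marginals }(\nu^{r+1}_k,\nu^r_{k+1})\,.$$
By \eqref{eqsumcost} they satisfy
\begin{equation}\label{eqsumtau}
\sum_{k=0}^{m-1}\big(H(\tau_k^{r,+})+H(\tau_k^{r,-})\big)\leq\sum_{k=0}^{m-1}\big(H(\nu^r_{k,k+1})+H(\nu^{r+1}_{k,k+1})\big)+K\,W_2^2(\nu^r,\nu^{r+1})\,.
\end{equation}

For $j=0,\dots,m$, let $\sigma^{j,+}$ and $\sigma^{j,-}$ be the laws of the Markov chains with two layer marginals
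$$\sigma^{j,+}_{k,k+1}=\tau_k^{k-j,+}\,,\qquad\sigma^{j,-}_{k,k+1}=\tau_k^{j-k-1,-}\,.$$
These prescriptions are consistent, and the one layer marginals are $\sigma^{j,+}_k=\nu_k^{k-j}$ and $\sigma^{j,-}_k=\nu_k^{j-k}$. For fixed $k$, as $j$ varies, each upper index appears exactly once. We use the equality case of \eqref{eqmarkov}, then \eqref{eqsumtau}, then \eqref{eqmarkov} for each $\nu^r$:
\begin{align*}
\sum_{j=0}^m\big(H(\sigma^{j,+})+H(\sigma^{j,-})\big)
&=\sum_{r=0}^m\left(\sum_{k=0}^{m-1}\big(H(\tau_k^{r,+})+H(\tau_k^{r,-})\big)-2\sum_{k=1}^{m-1}H(\nu^r_k)\right)\\
&\leq2\sum_{r=0}^mH(\nu^r)+K\sum_{r=0}^mW_2^2(\nu^r,\nu^{r+1})\,.
\end{align*}
Finally, both $\sigma^{j,+}$ and $\sigma^{j,-}$ have marginal $\nu_j$ on the layer $j$. Hence $H(\sigma^{j,\pm})\geq H(\nu_j)$, and \eqref{eqloc} follows.
\end{proof}

\section{The log-Sobolev case.}\label{secls}

Let $f\in\mathcal A$ with $\mu(f)=1$ and $I(f)<+\infty$. Let $P_t$ be the semigroup generated by $A$, and put
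$$f_t=P_tf\,,\qquad\nu(t)=f_t\,\mu\,,\qquad H(t)=H(\nu(t)|\mu)\,,\qquad I(t)=I(f_t)\,.$$
The following facts are standard and need no curvature bound. Their proofs are recalled in the Appendix.
\begin{enumerate}
\item[(F1)] $f_t\in\mathcal A$, the function $I$ is finite and continuous on $[0,+\infty)$, and $H(t)=\int_t^{+\infty}I(s)\,ds$. If $I(t)=0$ then $H(t)=0$.
\item[(F2)] $W_2(\nu(s),\nu(t))\leq\int_s^t\sqrt{I(w)}\,dw$ for $0\leq s\leq t$.
\end{enumerate}

In Theorem \ref{thmlayer} we do not know in advance that $LS(\mu)>0$. This is the reason for the defect $\delta$ in the next statement.

\begin{proposition}\label{propflow}
Let $\mu$ have an $(m,K)$-layering. Assume that for some $\rho>0$ and $\delta\geq0$, $I(t)\geq2\rho\,(H(t)-\delta)$ for all $t\geq0$. Then for all $t\geq0$,
\begin{equation}\label{eqflow}
\sum_{k=0}^m\big(H(t)-H(\nu(t)_k|\mu_k)\big)\geq\frac{m\rho}{\Phi_m(\rho)}\,(H(t)-\delta)\,.
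\end{equation}
\end{proposition}

\begin{proof}
The left hand side is non-negative, so we may assume that $D:=H(t)-\delta>0$. Take the numbers $a_r$ of Lemma \ref{lemPhi}. Since $H$ is continuous and tends to $0$, there are times $t_r\geq t$, with $t_0=t_{m+1}=t$, such that $H(t_r)=\delta+a_r^2D$.

As in the argument of F. Otto and C. Villani \cite{OV}, on the interval where $H>\delta$ we have
$$\sqrt I\leq\frac{I}{\sqrt{2\rho(H-\delta)}}=-\sqrt{\frac2\rho}\,\big(\sqrt{H-\delta}\big)'\,.$$
Hence (F2) gives $W_2^2(\nu(t_r),\nu(t_{r+1}))\leq\frac2\rho\,D\,(a_{r+1}-a_r)^2$. Theorem \ref{thmloc} with $\nu^r=\nu(t_r)$, together with \eqref{eqprofile}, yields
$$\sum_{k=0}^mH(\nu(t)_k|\mu_k)\leq(m+1)\,\delta+D\left(m+1-\frac{m\rho}{\Phi_m(\rho)}\right).$$
This is \eqref{eqflow}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmlayer} for $LS$]
Since $\Phi_m$ is right-continuous, it suffices to show that $LS(\mu)\geq\rho$ for every $\rho>0$ with $\Phi_m(\rho)<S$. Fix such a $\rho$, and $f$ as above.

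By the chain rule, $H(t)-H(\nu(t)_k|\mu_k)$ is the $\mu$-average of the entropy of $f_t$ under $\eta^x_{\Lambda\setminus\Lambda_k}$. It is thus at most $\frac1{2S}\sum_{i\notin\Lambda_k}\mu(|\nabla_if_t|^2/f_t)$. Summing over $k$,
\begin{equation}\label{eqcondls}
\sum_{k=0}^m\big(H(t)-H(\nu(t)_k|\mu_k)\big)\leq\frac m{2S}\,I(t)\,.
\end{equation}

Define
$$\delta=\sup_{t\geq0}\Big(H(t)-\frac{I(t)}{2\rho}\Big),$$
and suppose that $\delta>0$. Since $H$ and $I$ are continuous and $H$ tends to $0$, the supremum is attained at some $t_*$. Proposition \ref{propflow} applies with this $\delta$. At time $t_*$, \eqref{eqflow} and \eqref{eqcondls} give
$$\frac{I(t_*)}{2\,\Phi_m(\rho)}=\frac{\rho\,(H(t_*)-\delta)}{\Phi_m(\rho)}\leq\frac{I(t_*)}{2S}\,.$$
As $\Phi_m(\rho)<S$, this forces $I(t_*)=0$. Then $H(t_*)=0$ by (F1), so $\delta=0$, a contradiction. Hence $\delta\leq0$, and at $t=0$ we obtain $2\rho\,\Ent_\mu(f)\leq I(f)$.
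\end{proof}

\begin{proof}[Proof of Theorem \ref{thmcheck}]
For $\nu=f\mu$ with $f$ as above, apply Proposition \ref{propflow} with $\delta=0$ and $t=0$. By \eqref{eqprofile} this gives the first inequality of \eqref{eqcheck}. By truncation and smoothing, any density of finite entropy is a limit in $\mathbb L^1(\mu)$ of such densities, with convergence of the entropies. The general case follows by lower semicontinuity of the left hand side.

The two inequalities are dual to each other (see \cite{CC}). Here is the direction we need. By approximation we may assume that the $f_k$ are bounded and bounded away from $0$. Let $\nu$ have a density proportional to $\prod_kf_k$. Then
$$\ln\mu\Big(\prod_kf_k\Big)=\sum_k\nu_k(\ln f_k)-H(\nu|\mu)\leq\frac1p\sum_k\big(\nu_k(\ln f_k^p)-H(\nu_k|\mu_k)\big)\leq\frac1p\sum_k\ln\mu(f_k^p)\,.$$
Optimality is shown in the next example.
\end{proof}

\begin{example}\label{exgauss}
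Let $\mu$ be the law of the stationary Gaussian Markov chain $(x_0,\dots,x_m)$ with variance $1/(\rho p)$ and one step correlation $(p-1)/(p+1)$. The inverse of its covariance is tridiagonal, with off-diagonal entries $-\rho(p^2-1)/4=-K$. Its row sums equal $\rho$, except the two extreme ones, which equal $\rho(p+1)/2\geq\rho$. So the sites form an $(m,K)$-layering, and $LS(\mu)\geq\rho$.

If $\nu$ is the translate of $\mu$ by $(1,\dots,1)$, then
$$\sum_{k=0}^mH(\nu_k|\mu_k)=\frac{\rho p\,(m+1)}2\,,\qquad H(\nu|\mu)=\frac{\rho\,(m+p)}2\,.$$
The ratio tends to $p$ as $m\to+\infty$. Thus $p$ is optimal in the first inequality of \eqref{eqcheck}, and by duality in the second one. \hfill$\diamondsuit$
\end{example}

\section{Some applications: lattice systems, correlations and transfer operators.}\label{secappli}

\subsection{From boxes to the whole lattice.}

Theorem \ref{thmlayer} freezes one layer at a time. We fold the lattice so that one layer already cuts it into thin slabs.

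\begin{proof}[Proof of Theorem \ref{thmlattice}]
Let $m=\lceil n/2\rceil$, so that $2m-1\leq n$ and $m+1\geq(n+2)/2$. For $0\leq a\leq d$, let $s_a$ be the infimum of $LS(\Lambda\cap Q)$ over the boxes whose sides in the directions $a+1,\dots,d$ are at most $nR$. Then $s_0=S_n$ and $s_d=S_\infty\leq LS(\mu)$. It is enough to prove that for $1\leq a\leq d$,
\begin{equation}\label{eqstep}
\sqrt{s_a}\geq\sqrt{s_{a-1}}-\frac{\sqrt{12J}}{m+1}\,.
\end{equation}
We may assume that $s_{a-1}>0$.

Let $Q$ be one of the boxes defining $s_a$, with $B=\Lambda\cap Q$ nonempty, and consider a measure $\eta_B^x$. For $i\in B$ put
$$\phi(i)=\psi(\lfloor i_a/R\rfloor)\,,\qquad\psi(z)=\operatorname{dist}(z,2m\Z)\in\{0,\dots,m\}\,.$$
Since $\psi$ is $1$-Lipschitz, $\phi$ is an $(m,J)$-layering of $\eta_B^x$.

For each $k\in\{0,\dots,m\}$, the set $\psi^{-1}(k)$ contains $k+2m\Z$. Its complement in $\Z$ is thus a union of intervals with at most $2m-1$ points. Accordingly $B\setminus\phi^{-1}(k)$ is a union of sets $\Lambda\cap Q'$, where the boxes $Q'$ are among those defining $s_{a-1}$ and lie at mutual distance larger than $R$. By \eqref{eqmixed}, the conditional law of the spins in $B\setminus\phi^{-1}(k)$ is the product of the conditional laws on these sets. By tensorization its log-Sobolev constant is at least $s_{a-1}$. Theorem \ref{thmlayer} applied to $\eta_B^x$ now gives \eqref{eqstep}. The proof for $SG$ is identical.
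\end{proof}

Because \eqref{eqlattice} loses no multiplicative factor, continuity properties of the finite volume constants pass to $S_\infty$. Here is a volume independent form of the Holley--Stroock lemma. It may be compared with \cite[Section 5]{CG}, which treats the Poincar\'e constant of convex perturbations of product measures.

\begin{corollary}\label{corHS}
In the setting of Theorem \ref{thmlattice}, replace $V$ by $V+\sum_iw_i(x_i)$, where the $w_i$ are smooth and $\Osc(w_i)\leq\varepsilon$. The new constant $\widetilde S_\infty$ satisfies, for all $n\geq1$,
$$\sqrt{\widetilde S_\infty}\geq e^{-\varepsilon(nR)^d/2}\sqrt{S_\infty}-\frac{7d\sqrt J}n\,.$$
\end{corollary}

\begin{proof}
The $\kappa_{ij}$ are unchanged, and the Holley--Stroock lemma gives $\widetilde S_n\geq e^{-\varepsilon(nR)^d}S_\infty$. Apply \eqref{eqlattice} to the new system.
\end{proof}

\subsection{Decay of correlations in entropy.}

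Make $\Lambda$ a graph by joining $i$ and $j$ when $\kappa_{ij}>0$. For frustration free quantum systems, D. Gosset and Y. Huang \cite{GH} bounded the correlation length by a multiple of the inverse square root of the gap. The following is an entropic statement of this kind.

\begin{corollary}\label{cordecay}
Let $\mu$ be a spin system with $LS(\mu)\geq\rho>0$. Let $K>0$ satisfy $\sum_j\kappa_{ij}\leq2K$ for all $i$, and put $p=\sqrt{1+4K/\rho}$. Let $B,C\subset\Lambda$ be at graph distance at least $\ell$, a positive integer. For every integrable $f\geq0$ depending only on $x_B$,
$$\Ent_\mu\big(\mu(f\,|\,x_C)\big)\leq e^{1-\ell/p}\,\Ent_\mu(f)\,.$$
\end{corollary}

\begin{proof}
We may assume that $\mu(f)=1$, $\Ent_\mu(f)<+\infty$ and $\ell\geq p$. The map $\phi=\min(\operatorname{dist}(\cdot,B),\ell)$ is an $(\ell,K)$-layering with $\Lambda_0=B$ and $C\subseteq\Lambda_\ell$. Put $f_k=\mu(f|\xi_k)$ and $e_k=\Ent_\mu(f_k)$. By the Markov property, $\mu(f_j|\xi_k)=f_k$ for $j\leq k$. So $e_k$ is non-increasing, and Theorem \ref{thmcheck} applied to $f_j\mu$ gives
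$$R_j:=\sum_{k=j}^\ell e_k\leq p\,e_j\,.$$
Hence $R_{j+1}=R_j-e_j\leq(1-1/p)R_j$, and
$$(\ell-j+1)\,e_\ell\leq R_j\leq p\,e^{-j/p}\,e_0\,.$$
Choose $j=\ell+1-\lceil p\rceil\geq\ell-p$. We get $e_\ell\leq e^{1-\ell/p}e_0$. Finally $\Ent_\mu(\mu(f|x_C))\leq e_\ell$ by Jensen's inequality.
\end{proof}

\begin{example}
The square root in $p$ is what allows continuum limits. Consider the $\varphi^4_d$ model, $d=2,3$, on a discrete torus of mesh $\varepsilon$, with the usual counterterms. In the variables $x_i=\varepsilon^{d/2}\varphi_i$ it has the form \eqref{eqmodel} with $J=\varepsilon^{-2}$. R. Bauerschmidt and B. Dagallier \cite{BD} proved that $LS(\mu)\geq\rho>0$, uniformly in $\varepsilon$ and in the volume, whenever the susceptibility is uniformly bounded. In that case take $K=d\varepsilon^{-2}$ and two sets at macroscopic distance $t=\varepsilon\ell$. The factor in Corollary \ref{cordecay} becomes
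$$\exp\Big(1-\frac t{\sqrt{\varepsilon^2+4d/\rho}}\Big),$$
which does not degenerate as $\varepsilon\to0$. \hfill$\diamondsuit$
\end{example}

\subsection{Hypercontractivity of the transfer operator.}

When the layers form a stationary reversible chain, we recover the exact Gaussian exponents.

\begin{corollary}\label{cortransfer}
Let $G$ be at most countable. Let $(X_k)_{k\geq0}$ be a stationary reversible Markov chain on $M^G$, with invariant law $\pi$ and transition operator $T$. Assume that there are spin systems $\mu^N$, with $LS(\mu^N)\geq\rho>0$ and with $(m_N,K)$-layerings, such that
\begin{enumerate}
\item each $(k,\gamma)\in\mathbb N\times G$ is a site of the $k$-th layer of $\mu^N$ for $N$ large,
\item the marginals of $\mu^N$ on finite subsets of $\mathbb N\times G$ converge weakly to those of $(X_k(\gamma))$.
\end{enumerate}
Define $\omega>0$ by $\cosh\omega=1+\rho/(2K)$. Then $T$ is a contraction from $\mathbb L^{1+e^{-\omega}}(\pi)$ to $\mathbb L^{1+e^{\omega}}(\pi)$.
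\end{corollary}

\begin{proof}
We have $p=\sqrt{1+4K/\rho}=\coth(\omega/2)$. So $q=1+e^{-\omega}$ satisfies $\frac1q=\frac12+\frac1{2p}$, and its conjugate exponent is $1+e^\omega$. Passing to the limit in \eqref{eqcheck} gives, for every $n$,
\begin{equation}\label{eqlimit}
\E\prod_{k=0}^nf_k(X_k)\leq\prod_{k=0}^n\|f_k\|_{\mathbb L^p(\pi)}\,,
\end{equation}
first for bounded continuous cylindrical $f_k\geq0$, then by density for bounded measurable $f_k\geq0$.

It is enough to show that $\langle u,Tv\rangle\leq1$ when $u,v$ are positive, bounded, bounded away from $0$, and $\|u\|_q=\|v\|_q=1$. Put $f=u^{q/p}$, $g=v^{q/p}$ and $w=u^{q/2}$, so that $\|f\|_p=\|g\|_p=\|w\|_2=1$. Consider the operator $U=f^{1/2}\,T\,g^{1/2}$ on $\mathbb L^2(\pi)$. By reversibility and \eqref{eqlimit},
$$\langle f^{1/2},(UU^*)^nf^{1/2}\rangle=\E\big[f(X_0)g(X_1)f(X_2)\cdots g(X_{2n-1})f(X_{2n})\big]\leq1\,.$$
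We have $0\leq w\leq Cf^{1/2}$ for some $C$, and $UU^*$ preserves positivity. Jensen's inequality for the spectral measure of $w$ thus gives
$$\|U^*w\|_2^{2n}\leq\langle w,(UU^*)^nw\rangle\leq C^2\,.$$
Letting $n\to+\infty$ shows that $\|U^*w\|_2\leq1$. Therefore $\langle u,Tv\rangle=\langle U^*w,v^{q/2}\rangle\leq1$.
\end{proof}

For the chain of Example \ref{exgauss}, whose correlation is $e^{-\omega}$, this is exactly Nelson's optimal bound \cite{Nel} for a pair of dual exponents.

\begin{remark}
The proof of Theorem \ref{thmloc} uses the Markov property in an essential way. Our results therefore do not cover interactions of infinite range across the layers. The best constant in \eqref{eqalternative} is also left open. For $d=R=1$ we only know that the threshold lies asymptotically between $\pi^2J/n^2$ and $48J/n^2$. \hfill$\diamondsuit$
\end{remark}

\section{Appendix: about the heat flow.}\label{secappendix}

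We prove (F1) and (F2). Let $\mathcal E$ be the closure of the form $\mu(|\nabla g|^2)$ on $C_0^\infty(M^\Lambda)$, and let $P_t$ be its semigroup. By completeness there are smooth compactly supported functions $\chi_n\uparrow1$ with $\|\nabla\chi_n\|_\infty\to0$. Since $\mu$ is finite, $\mathcal D(\mathcal E)$ therefore contains every bounded locally Lipschitz function with square integrable gradient, in particular $1$ and $f$. It follows that $P_t1=1$, so $f_t$ is a probability density with the same bounds as $f$. It is smooth by parabolic regularity.

By the spectral theorem, $t\mapsto f_t$ is continuous from $[0,+\infty)$ to $\mathcal D(\mathcal E)$, and $C^1$ from $(0,+\infty)$ to $\mathbb L^2(\mu)$. As $t\to+\infty$ it converges in $\mathbb L^2(\mu)$ to a function of zero energy. Such a function is constant, because $M^\Lambda$ is connected. Since $f_t$ stays in a compact subset of $(0,+\infty)$, we deduce that $I$ is continuous, that $H'=-\mathcal E(f_t,\ln f_t)=-I$, and that $H(t)\to0$. If $I(t)=0$, then $f_t=1$. This proves (F1).

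Property (F2) is known as Kuwada's lemma, see \cite{GKO,AGS}. For $g$ bounded and Lipschitz, let
$$Q_\theta g(x)=\inf_y\Big(g(y)+\frac{\dd^2(x,y)}{2\theta}\Big).$$
This function is bounded and Lipschitz in $(\theta,x)$, and $\partial_\theta Q_\theta g=-\frac12|\nabla Q_\theta g|^2$ almost everywhere. Put $w=s+\theta(t-s)$. For almost every $\theta\in(0,1)$,
$$\frac d{d\theta}\,\mu(f_w\,Q_\theta g)=-\frac12\,\mu(f_w|\nabla Q_\theta g|^2)-(t-s)\,\mu(\nabla f_w\cdot\nabla Q_\theta g)\leq\frac{(t-s)^2}2\,I(w)\,.$$
Integrating in $\theta$ and using Kantorovich duality gives
$$W_2^2(\nu(s),\nu(t))\leq(t-s)\int_s^tI(w)\,dw\,.$$
Apply this on the intervals of a subdivision of $[s,t]$, use the triangle inequality, and let the mesh tend to $0$. Since $I$ is continuous, we obtain (F2).

\begin{thebibliography}{99}

\bibitem{AGS}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e.
Calculus and heat flow in metric measure spaces and applications to spaces with Ricci bounds from below.
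{\em Invent. Math.}, 195:289--391, 2014.

\bibitem{Ane}
C.~An\'e, S.~Blach\`ere, D.~Chafa\"{\i}, P.~Foug\`eres, I.~Gentil, F.~Malrieu, C.~Roberto, and G.~Scheffer.
{\em Sur les in\'egalit\'es de Sobolev logarithmiques}, volume 10 of {\em Panoramas et Synth\`eses}.
Soci\'et\'e Math\'ematique de France, 2000.

\bibitem{Anshu}
A.~Anshu.
Improved local spectral gap thresholds for lattices of finite size.
{\em Phys. Rev. B}, 101:165104, 2020.

\bibitem{ALZ}
F.~Ascolani, H.~Lavenant, and G.~Zanella.
Entropy contraction of the Gibbs sampler under log-concavity.
arXiv:2410.00858, 2024.

\bibitem{BGL}
D.~Bakry, I.~Gentil, and M.~Ledoux.
{\em Analysis and geometry of Markov diffusion operators}.
Springer, 2014.

\bibitem{BD}
R.~Bauerschmidt and B.~Dagallier.
Log-Sobolev inequality for the $\varphi^4_2$ and $\varphi^4_3$ measures.
{\em Comm. Pure Appl. Math.}, 77:2579--2612, 2024.

\bibitem{BH}
T.~Bodineau and B.~Helffer.
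The log-Sobolev inequality for unbounded spin systems.
{\em J. Funct. Anal.}, 166:168--178, 1999.

\bibitem{CC}
E.~Carlen and D.~Cordero-Erausquin.
Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities.
{\em Geom. Funct. Anal.}, 19:373--405, 2009.

\bibitem{CG}
P.~Cattiaux and A.~Guillin.
A journey with the integrated $\Gamma2$ criterion and its weak forms.
arXiv:2201.07475, 2022.

\bibitem{Cesi}
F.~Cesi.
Quasi-factorization of the entropy and logarithmic Sobolev inequalities for Gibbs random fields.
{\em Probab. Theory Related Fields}, 120:569--584, 2001.

\bibitem{GKO}
N.~Gigli, K.~Kuwada, and S.~Ohta.
Heat flow on Alexandrov spaces.
{\em Comm. Pure Appl. Math.}, 66:307--331, 2013.

\bibitem{GH}
D.~Gosset and Y.~Huang.
Correlation length versus gap in frustration-free systems.
{\em Phys. Rev. Lett.}, 116:097202, 2016.

\bibitem{GM}
D.~Gosset and E.~Mozgunov.
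Local gap threshold for frustration-free spin systems.
{\em J. Math. Phys.}, 57:091901, 2016.

\bibitem{GRS}
F.~Guerra, L.~Rosen, and B.~Simon.
The $P(\phi)_2$ Euclidean quantum field theory as classical statistical mechanics.
{\em Ann. of Math.}, 101:111--259, 1975.

\bibitem{HM}
C.~Henderson and G.~Menz.
Equivalence of a mixing condition and the LSI in spin systems with infinite range interaction.
arXiv:1410.3924, 2014.

\bibitem{KLS}
A.~Klein, L.~J. Landau, and D.~S. Shucker.
Decoupling inequalities for stationary Gaussian processes.
{\em Ann. Probab.}, 10:702--708, 1982.

\bibitem{Knabe}
S.~Knabe.
Energy gaps and elementary excitations for certain VBS-quantum antiferromagnets.
{\em J. Stat. Phys.}, 52:627--638, 1988.

\bibitem{ledspin}
M.~Ledoux.
Logarithmic Sobolev inequalities for unbounded spin systems revisited.
In {\em S\'eminaire de Probabilit\'es XXXV}, volume 1755 of {\em Lecture Notes in Math.}, pages 167--194. Springer, 2001.

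\bibitem{LX}
M.~Lemm and D.~Xiang.
Quantitatively improved finite-size criteria for spectral gaps.
{\em J. Phys. A}, 55:295203, 2022.

\bibitem{MO}
F.~Martinelli and E.~Olivieri.
Approach to equilibrium of Glauber dynamics in the one phase region. II. The general case.
{\em Comm. Math. Phys.}, 161:487--514, 1994.

\bibitem{Mar}
K.~Marton.
An inequality for relative entropy and logarithmic Sobolev inequalities in Euclidean spaces.
{\em J. Funct. Anal.}, 264:34--61, 2013.

\bibitem{Menz}
G.~Menz.
The approach of Otto-Reznikoff revisited.
arXiv:1309.0862, 2013.

\bibitem{Nel}
E.~Nelson.
The free Markoff field.
{\em J. Funct. Anal.}, 12:211--227, 1973.

\bibitem{OR}
F.~Otto and M.~G. Reznikoff.
A new criterion for the logarithmic Sobolev inequality and two applications.
{\em J. Funct. Anal.}, 243:121--157, 2007.

\bibitem{OV}
F.~Otto and C.~Villani.
Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality.
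{\em J. Funct. Anal.}, 173:361--400, 2000.

\bibitem{Simon}
B.~Simon.
Semiclassical analysis of low lying eigenvalues. I.
{\em Ann. Inst. H. Poincar\'e Sect. A}, 38:295--308, 1983.

\bibitem{SZ}
D.~W. Stroock and B.~Zegarli\'nski.
The equivalence of the logarithmic Sobolev inequality and the Dobrushin--Shlosman mixing condition.
{\em Comm. Math. Phys.}, 144:303--323, 1992.

\bibitem{Yos}
N.~Yoshida.
The equivalence of the log-Sobolev inequality and a mixing condition for unbounded spin systems on the lattice.
{\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 37:223--243, 2001.

\bibitem{ZY}
Z.~Zhang and R.~W. Yeung.
On characterization of entropy function via information inequalities.
{\em IEEE Trans. Inform. Theory}, 44:1440--1452, 1998.

\end{thebibliography}

\end{document}
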